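\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title[Consistency of Bayesian Wasserstein barycenters]{An Elementary Proof of Consistency for Bayesian Wasserstein Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the consistency theorem of Backhoff-Veraguas, Fontbona, Rios and Tobar for the Bayesian Wasserstein barycenter (BWB). We first insert a two-valued factor into Bayes' formula to show that the posterior cannot asymptotically underestimate the probability of a fixed event. An explicit coupling then gives convergence in Wasserstein distance. Neither Schwartz's theorem nor the characterization of Wasserstein convergence is needed, and no tests or concentration inequalities appear. Finally, we show that the same argument allows a much weaker hypothesis than the original bound on exponential moments.
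\end{abstract}

\maketitle

\section*{Introduction}

Let $\Pi$ be a prior on a set $\M$ of probability measures on a metric space $(\X,d)$, and let $\Pi_n$ be the posterior after $n$ observations. Backhoff-Veraguas, Fontbona, Rios and Tobar \cite{BFRT} proposed to estimate the law of the data by a minimizer $\hat m_p^n$ of
\[
\M\ni\nu\mapsto\int W_p(m,\nu)^p\,\Pi_n(dm),
\]
the \emph{Bayesian Wasserstein barycenter}. Their main consistency result \cite[Theorem 3.24]{BFRT} concerns i.i.d.\ data from a law $m_0$ in the Kullback--Leibler support of $\Pi$. It states that $\Pi_n\to\delta_{m_0}$ and $\hat m_p^n\to m_0$ almost surely in $p$-Wasserstein distance, provided that the models have uniformly bounded exponential moments of order $p$. Their proof constructs tests for a sub-base of Wasserstein neighbourhoods, bounds the errors by Bernstein's inequality, and applies Schwartz's theorem \cite{Schwartz}, \cite[Theorem 6.17]{GV}. The goal of this note is to prove the same statement directly from the strong law of large numbers.

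The shortest earlier route that we know starts from Schwartz's theorem for the weak topology and upgrades it by uniform integrability. It is already available through \cite[Corollary 3.19(ii)]{BFRT}. See also Chae, De Blasi and Walker \cite[Theorems 2.1 and 2.2]{CDW} for convergence in probability on the real line, and Passeggeri, Shenoy and Ye \cite[Theorem 5.12]{PSY} for $p=2$ in Euclidean space. That route leaves all the statistical work inside Schwartz's theorem. The latter is proved either with tests and Hoeffding's inequality \cite[Example 6.20]{GV}, or with Walker's recursion for Hellinger affinities \cite{Walker}, \cite[Section 3]{CR}.

Our proof has two steps. In Section \ref{sec:bayes} we control the probability that the posterior models give to one event, by multiplying the likelihood by a factor that cancels in Bayes' formula. This device appears in \cite[Section 5.1]{CDW}, where the factor $x^{-2}$ serves to bound second moments under a specially designed prior on gamma mixtures. Our observation is that a two-valued factor works for every prior with $m_0$ in its Kullback--Leibler support, and is all that the theorem requires. The factor is the usual bet on a bounded mean, see e.g.\ \cite{WR}, and we treat the denominator by the classical argument of \cite{Schwartz}.

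In Section \ref{sec:transport} we pass from events to distances by matching mass inside the cells of a partition. Discretizations of this kind are classical as well \cite{Dudley,FG}, and have been applied to posteriors in \cite{CDFM,CDW}.

Section \ref{sec:main} combines the two steps and completes the proof. Section \ref{sec:ext} is a complement. It relaxes the moment hypothesis, as asked in \cite[Remark 3.26]{BFRT}, far enough to cover location-scatter families.

\medskip
{\bf Notation:}
\begin{itemize}
\item $\mathcal P(\X)$ is the space of Borel probability measures on $\X$, with the weak topology. We write $m(f)=\int f\,dm$ and $s_+=\max(s,0)$.
\item The density of $m$ with respect to a fixed $\sigma$-finite measure $\lambda$ is written $m(x)$. As usual in Bayes' formula, it is taken jointly measurable in $(m,x)$.
\item A \emph{model space} for $\Pi$ is a measurable set of full $\Pi$-measure.
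\item The data $x_1,x_2,\dots$ are i.i.d.\ with law $m_0$. Statements about $\Pi_n$ marked ``a.s.'' refer to their joint law $m_0^{(\infty)}$.
\end{itemize}

\section{Bayesian learning of a single event}\label{sec:bayes}

Let $\Pi$ be a prior concentrated on measures that have a $\lambda$-density.

\begin{definition}
We write $m_0\in\KL(\Pi)$ if $\Pi(m:D_{KL}(m_0\|m)<c)>0$ for all $c>0$. Here $D_{KL}(m_0\|m)=m_0(\log\frac{dm_0}{dm})$ if $m_0\ll m$, and it is $+\infty$ otherwise.
\end{definition}

In this case $m_0$ has a $\lambda$-density too, and Bayes' formula reads
\begin{equation}\label{eq:bayes}
\Pi_n(dm)=\frac{L_n(m)\,\Pi(dm)}{\int L_n\,d\Pi},\qquad L_n(m):=\prod_{i=1}^n\frac{m(x_i)}{m_0(x_i)}.
\end{equation}
The denominator lies in $(0,\infty)$ a.s. Indeed, its mean is at most $1$, and $L_n(m)>0$ a.s.\ whenever $D_{KL}(m_0\|m)<\infty$.

\begin{lemma}\label{lem:event}
If $m_0\in\KL(\Pi)$, then for every Borel set $A\subseteq\X$,
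\[
\int\big(m_0(A)-m(A)\big)_+\,\Pi_n(dm)\to0\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
We may assume $m_0(A)>0$. Fix a rational $a\in[0,m_0(A))$ and let $H:=\{m:m(A)\le a\}$. The integral is at most $m_0(A)-a+\Pi_n(H)$, so it suffices to show that $\Pi_n(H)\to0$ a.s.

The function $t\mapsto m_0\big(\log(1+t(\mathbf 1_A-a))\big)$ vanishes at $0$, where its derivative is $m_0(A)-a>0$. Hence, for small $t\in(0,1)$ and then $\rho\in(0,1)$ close to $1$, the positive function $g:=\rho\,(1+t(\mathbf 1_A-a))$ satisfies
\[
c:=m_0(\log g)>0,\qquad m(g)\le\rho\quad\text{for all }m\in H.
\]
Put $Z_n(m):=L_n(m)\prod_{i\le n}g(x_i)$. The new factor does not depend on $m$, so
\[
\Pi_n(H)=\frac{\int_H Z_n\,d\Pi}{\int Z_n\,d\Pi}.
\]

\emph{The numerator tends to $0$.} By independence, $\EE Z_n(m)\le m(g)^n\le\rho^n$ for $m\in H$. Thus $\sum_n\int_HZ_n\,d\Pi$ has finite mean, and is a.s.\ finite.

\emph{The denominator tends to $\infty$.} For each $m$ in $B:=\{m:D_{KL}(m_0\|m)<c\}$, the strong law of large numbers gives
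\[
\tfrac1n\log Z_n(m)\to c-D_{KL}(m_0\|m)>0\quad\text{a.s.}
\]
By Fubini's theorem, it holds a.s.\ that $Z_n(m)\to\infty$ for $\Pi$-almost every $m\in B$. Since $\Pi(B)>0$, Fatou's lemma concludes the proof.
\end{proof}

\section{Wasserstein distances and a coupling}\label{sec:transport}

We work in the setting of \cite{BFRT}.

\begin{assumption}\label{ass:space}
$(\X,d)$ is complete, separable, locally compact and geodesic, $\lambda$ is a $\sigma$-finite Borel measure on it, and $p\ge1$.
\end{assumption}

Let $\mathcal W_p(\X)$ be the set of laws with a finite $p$-th moment, and $\mathcal W_{p,ac}(\X)$ the subset of those with a $\lambda$-density. The metric $W_p$ on $\mathcal W_p(\X)$ is defined by
\[
W_p(\mu,\nu)^p=\inf\{\EE\,d(X,Y)^p:X\sim\mu,\ Y\sim\nu\},
\]
see \cite[Chapter 6]{Villani}. Repeating the construction over $\mathcal W_p(\X)$ gives $\mathcal W_p(\mathcal W_p(\X))$, where
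$W_p(\Gamma,\delta_{\nu})^p=\int W_p(m,\nu)^p\,\Gamma(dm)$.

For each $\delta>0$, separability lets us fix a countable Borel partition $(A_j)_j$ of $\X$ into sets of diameter at most $\delta$. The mass that $m$ lacks in these cells, compared with $m_0$, is
\[
\Delta_\delta(m):=\sum_j\big(m_0(A_j)-m(A_j)\big)_+ .
\]

\begin{lemma}\label{lem:coupling}
For every $m\in\mathcal P(\X)$ there are $X\sim m$ and $Y\sim m_0$ such that
$\PP(d(X,Y)>\delta)\le\Delta_\delta(m)$.
\end{lemma}

\begin{proof}
Let $a_j:=\min(m(A_j),m_0(A_j))$. The measure
\[
\sum_{j:\,a_j>0}a_j\;m(\cdot\,|A_j)\otimes m_0(\cdot\,|A_j)
\]
is concentrated on $\{d\le\delta\}$, has mass $1-\Delta_\delta(m)$, and has marginals $m'\le m$ and $m_0'\le m_0$. If $\Delta_\delta(m)>0$, complete it to a coupling by adding $(m-m')\otimes(m_0-m_0')/\Delta_\delta(m)$.
\end{proof}

\section{Consistency of the Bayesian Wasserstein barycenter}

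The standing hypothesis of \cite{BFRT} on the prior is the following.

\begin{assumption}\label{ass:prior}
$\Pi\in\mathcal W_p(\mathcal W_p(\X))$, and $\Pi$ has a weakly closed model space $\M\subseteq\mathcal W_{p,ac}(\X)$.
\end{assumption}

\begin{definition}
A BWB is any minimizer $\hat m_p^n$ over $\M$ of the risk
\[
V_n(\nu):=\int W_p(m,\nu)^p\,\Pi_n(dm).
\]
The prior is consistent at $m_0$ in the $p$-Wasserstein topology if $\Pi_n(U^c)\to0$ a.s.\ for every $W_p$-neighbourhood $U$ of $m_0$.
\end{definition}

The results below hold for every choice of minimizers. Their existence is a separate matter, which we recall in Appendix \ref{app}.

\subsection{Convergence to the true model}\label{sec:main}

\begin{theorem}[{\cite[Theorem 3.24]{BFRT}}]\label{thm:main}
Let Assumptions \ref{ass:space} and \ref{ass:prior} hold, and let $m_0\in\KL(\Pi)$. Suppose that for some $\lambda_0>0$ and $x_0\in\X$,
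\begin{equation}\label{eq:exp}
C:=\sup_{m\in\supp(\Pi)}\int e^{\lambda_0d(x,x_0)^p}\,m(dx)<\infty.
\end{equation}
Then $\Pi$ is consistent at $m_0$ in the $p$-Wasserstein topology, and
\[
W_p(\Pi_n,\delta_{m_0})\to0,\qquad W_p(\hat m_p^n,m_0)\to0\qquad\text{a.s.}
\]
\end{theorem}

\begin{remark}\label{rem:closed}
Any $m_0\in\KL(\Pi)$ belongs to every weakly closed model space. Such a space contains models $m_k$ with $D_{KL}(m_0\|m_k)\to0$, and these converge to $m_0$ in total variation by Pinsker's inequality.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $K:=2C/\lambda_0^2$. Since $e^s\ge s^2/2$ for $s\ge0$, the weakly closed set $S:=\{m\in\M:m(d(\cdot,x_0)^{2p})\le K\}$ is a model space. Hence $m_0\in S$.

For $m\in S$ and $\delta>0$, take $(X,Y)$ from Lemma \ref{lem:coupling}. The triangle inequality gives $\EE\,d(X,Y)^{2p}\le4^pK$, so by Cauchy--Schwarz
\[
W_p(m,m_0)^p\le\delta^p+\EE\big[d(X,Y)^p\,\mathbf 1_{\{d(X,Y)>\delta\}}\big]\le\delta^p+2^p\sqrt{K\Delta_\delta(m)}.
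\]
Integrating and using Jensen's inequality, we get
\[
V_n(m_0)\le\delta^p+2^p\Big(K\sum_j\int\big(m_0(A_j)-m(A_j)\big)_+\,\Pi_n(dm)\Big)^{1/2}.
\]
The $j$-th term of the sum is at most $m_0(A_j)$, and tends to $0$ a.s.\ by Lemma \ref{lem:event}. By dominated convergence the sum tends to $0$ a.s. Letting $\delta\to0$ along a sequence gives
\[
W_p(\Pi_n,\delta_{m_0})^p=V_n(m_0)\to0\quad\text{a.s.}
\]

Consistency of $\Pi$ follows by Markov's inequality. Finally, take $L^p(\Pi_n)$ norms in $W_p(\nu,m_0)\le W_p(m,\nu)+W_p(m,m_0)$. This shows that
\begin{equation}\label{eq:bary}
W_p(\nu,m_0)\le2V_n(m_0)^{1/p}\quad\text{whenever }V_n(\nu)\le V_n(m_0).
\end{equation}
Since $m_0\in\M$, this applies to $\nu=\hat m_p^n$.
\end{proof}

\begin{remark}
Written out in full, the route through weak consistency needs five ingredients:
\begin{itemize}
\item[(i)] a reduction of weak neighbourhoods to finitely many half-spaces;
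\item[(ii)] an exponential bound for tests or for Hellinger affinities;
\item[(iii)] a Borel--Cantelli argument turning it into a bound on the numerator;
\item[(iv)] a lower bound on the denominator;
\item[(v)] the theorem that weak convergence and uniformly integrable $p$-th moments imply $W_p$-convergence.
\end{itemize}
The proof above keeps (iv) and does not need (i). The choice of $g$, with the one-line bound $\EE Z_n(m)\le\rho^n$, replaces (ii) and (iii). Lemma \ref{lem:coupling} and Cauchy--Schwarz replace (v).
\end{remark}

\subsection{Priors without uniform moment bounds}\label{sec:ext}

The proof used \eqref{eq:exp} only to bound moments of order $2p$. With H\"older's inequality any order $q>p$ would do, in agreement with \cite[Corollary 3.19(ii)]{BFRT} and \cite[Theorem 2.2]{CDW}. Such bounds still exclude a Gaussian location model with a Gaussian prior. We can reach these models by the familiar device of absorbing a weight into the prior.

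\begin{proposition}\label{prop:ext}
Theorem \ref{thm:main} remains true if \eqref{eq:exp} is replaced by the existence of a model space $S\subseteq\M$ such that
\begin{equation}\label{eq:local}
m_k\in S,\quad m_k\to m_0\text{ weakly}\quad\Longrightarrow\quad W_p(m_k,m_0)\to0.
\end{equation}
\end{proposition}

\begin{proof}
By Remark \ref{rem:closed} and Assumption \ref{ass:prior}, we have $m_0\in\M$ and $w:=W_p(\cdot,m_0)^p$ is $\Pi$-integrable. As before, it suffices to show that $V_n(m_0)=\int w\,d\Pi_n\to0$ a.s.

Fix $\eps>0$. There is $\delta>0$ such that $w(m)\le\eps$ for all $m\in S$ with $\Delta_\delta(m)\le\delta$. Otherwise we could find $m_k\in S$ with $w(m_k)>\eps$ and $\Delta_{1/k}(m_k)\le1/k$. Lemma \ref{lem:coupling} would then give $m_k(f)\to m_0(f)$ for all bounded Lipschitz $f$, contradicting \eqref{eq:local}. Therefore $w/(1+w)\le\eps+\Delta_\delta/\delta$ on $S$.

The prior $\Pi'$ proportional to $(1+w)\Pi$ has the same null sets as $\Pi$, so $m_0\in\KL(\Pi')$. The denominator in \eqref{eq:bayes} is thus a.s.\ positive and finite for both priors. It follows that $V_n(m_0)<\infty$ and $\Pi_n'=(1+w)\Pi_n/(1+V_n(m_0))$. Consequently,
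\[
\frac{V_n(m_0)}{1+V_n(m_0)}=\int\frac{w}{1+w}\,d\Pi_n'\le\eps+\frac1\delta\int\Delta_\delta\,d\Pi_n'.
\]
The last integral tends to $0$ a.s., by Lemma \ref{lem:event} for $\Pi'$ and dominated convergence over the cells. Let $\eps\to0$ along a sequence.
\end{proof}

\begin{example}
Let $\xi$ be a random vector in $\R^q$ with a Lebesgue density and a finite $p$-th moment. Then \eqref{eq:local} holds whenever $S$ consists of laws of affine images $A\xi+b$.

To see this, suppose that $A_k\xi+b_k$ converges in law to $m_0$. If $s_k:=\|A_k\|+|b_k|$ were unbounded, then along a subsequence $s_k\to\infty$ and $(A_k,b_k)/s_k\to(A,b)\ne0$. Tightness would force $A\xi+b=0$ almost surely, which is impossible because $\xi$ has a density. So every subsequence of $(A_k,b_k)$ has a convergent subsequence. Along it $A_k\xi+b_k$ converges in $L^p$, to a limit with law $m_0$. This proves \eqref{eq:local}.

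In particular, Proposition \ref{prop:ext} covers the Gaussian model of \cite[Example 3.20]{BFRT}, for which \eqref{eq:exp} fails.
\end{example}

\begin{example}
A uniform bound on $p$-th moments cannot replace \eqref{eq:local}. The following is a fixed-prior variant of an example in \cite[Section 2]{CDW}. On $\R$, let $m_0$ be uniform on $[0,1]$, let $u_k$ be uniform on $[k+1,k+2]$, and put
\[
m_k:=(1-k^{-p})m_0+k^{-p}u_k\quad(k\ge2),\qquad \Pi:=\sum_{k\ge2}2^{1-k}\delta_{m_k}.
\]
The set $\M:=\{m_0,m_2,m_3,\dots\}$ is weakly closed, and its $p$-th moments are at most $1+2^p$. Moreover $D_{KL}(m_0\|m_k)=-\log(1-k^{-p})\to0$, so $m_0\in\KL(\Pi)$. However, every coupling of $m_k$ and $m_0$ moves mass $k^{-p}$ over a distance at least $k$. Hence $W_p(m,m_0)\ge1$ for $\Pi_n$-almost every $m$, for all $n$.
\end{example}

\appendix

\section{Existence of the barycenter}\label{app}

For completeness we recall why a BWB exists a.s.\ in Theorem \ref{thm:main} and Proposition \ref{prop:ext}. The argument is that of \cite[Appendix B]{BFRT}; see also \cite{LL}. It is the only place where $\X$ needs to be locally compact and geodesic.

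In both settings $m_0\in\M$ and $V_n(m_0)<\infty$ a.s. The distance $W_p$ is weakly lower semicontinuous \cite[Chapter 6]{Villani}, and by Fatou's lemma so is $V_n$. The set $F:=\{\nu\in\M:V_n(\nu)\le V_n(m_0)\}$ is therefore nonempty and weakly closed. By \eqref{eq:bary}, its elements have uniformly bounded $p$-th moments. Closed balls of $\X$ are compact by the Hopf--Rinow theorem, so $F$ is tight. By Prokhorov's theorem $F$ is weakly compact, and $V_n$ attains its minimum over $\M$ on $F$.

\end{document}
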